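# The Size of Separable Convex Duals for Multiobjective Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate dual of Wanka and Boţ treats the $m$ objectives of a convex problem on $\mathbb R^n$ one at a time and couples them through $(m-1)(n+1)$ real variables. The only efficient values it reaches are properly efficient ones. We ask how many coupling variables are needed by any dual that treats the objectives separately, is monotone in them, and is convex once the dual objective vector is fixed. No continuity or measurability of the dual is assumed.

For proper convex objectives and $k\le n$, reaching all efficient values of degree at most $k$ (a count of facial reduction steps) takes between $(m-1)k(n+1-k)$ and $(m-1)k(n+1)$ variables. For finite-valued objectives, reaching all efficient values takes exactly $n+1$ variables if $m=2$, and at least $(m-2)\lfloor n^2/4\rfloor$ if $m\ge3$. We construct a dual of size $O(mn^{5/2})$ that reaches all efficient values without a constraint qualification. For $m\le n+1$, the conjugate dual has minimal size among the duals of this kind that reach the properly efficient values of affine problems.

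**Key words:** multiobjective duality – conjugate duality – exact duality – lexicographic order – lower bounds

**Mathematics Subject Classification (2020):** 49N15, 90C25, 90C29, 90C46

## 1 Introduction

This paper gives lower bounds for the number of variables in a dual of a convex multiobjective problem, together with duals that come close to these bounds.

Our starting point is the dual of Wanka and Boţ [19]. It is written in closed form with the conjugates of the individual objectives, and it has one multiplier vector per objective. Its strong duality theorem needs proper efficiency and a regularity condition. It is natural to ask whether another closed form of similar size could do without these restrictions, and whether a smaller one could do as well under them. Wanka and Boţ also asked how their dual relates to other duality concepts. Comparisons with particular duals were made in [4] and [3]. Here we compare it with all duals that share three of its properties: separate treatment of the functions, monotonicity and convexity.

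Several ways of obtaining exact duality are known. Among them are facial reduction [2], extended conic duals [14], [10], [9], lexicographic duality [11], and sequential weighted sums [5]. They replace one multiplier by a sequence of multipliers. Multiobjective duals of Wolfe and Mond–Weir type without a constraint qualification appear in [8]. These results give upper bounds on the size of a dual.

Lower bounds of a related kind are known for message spaces of economic mechanisms [13], [16], [17]. They count the parameters of a family of instances that need different messages, under a regularity condition on the mechanism. We are not aware of earlier lower bounds for convex duals like those proved below.

Our main result is that the three sources of size multiply. For fixed $m$ and $k$, a dual that handles $k$ levels of degeneracy needs asymptotically $(m-1)kn$ variables, which is the size of $k$ copies of the conjugate dual. Counting parameters cannot give this, since our test problems form $m-1$ families with only $k(n+1-k)$ parameters each. The main idea is that convexity prevents different objectives from sharing dual variables (Proposition 4). This holds however irregularly the dual depends on the data.

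In section 2 we define the class of duals. Section 3 contains exact duals with weak, strong and converse duality (Theorem 1). The lower bounds are proved in section 4 (Theorem 2), and the minimality of the conjugate dual in section 5 (Theorem 3). Section 6 treats two objectives, scalar conic programs, and problems for which our exact dual is smaller than the facial reduction dual.

For duals that reach all efficient values, our bounds give the right order in $n$ for fixed $m$, and in $m$ for fixed $n$. When both grow, a factor of order $\min\{m,\sqrt n\}$ remains between them. We have not been able to remove it.

## 2 Problem formulation

Let $n\ge1$ and $m\ge2$. We consider
$$(P)\qquad \operatorname*{v-min}_{x\in\mathbb R^n} f(x),\qquad f(x)=(f_1(x),\dots,f_m(x))^T .$$
The objectives belong either to the class $\mathcal C$ of proper convex functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$ or to the subclass $\mathcal F$ of finite-valued ones. A convex constraint can be included by taking its indicator function as a further objective.

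Inequalities between vectors are componentwise. We write $u\succ0$ if the first nonzero component of $u$ is positive, and we use $\succeq$ and $\prec$ accordingly.

**Definition 1.** *A vector $y\in\mathbb R^m$ is dominated if $f(x)\le y$ and $f(x)\ne y$ for some $x$. An undominated vector of the form $y=f(\bar x)$ is an efficient value. It is properly efficient if $\bar x$ minimizes a weighted sum of the objectives with positive weights.*

The *upper image* of $(P)$ is the set $\{y\in\mathbb R^m: f(x)\le y\text{ for some }x\}$.

**Definition 2.** *Let $\mathcal G$ be $\mathcal C$ or $\mathcal F$. A dual scheme of size $d$ on $\mathcal G$ is a family of sets $B_j(\varphi,y)\subseteq\mathbb R^d$, for $j=1,\dots,m$, $\varphi\in\mathcal G$ and $y\in\mathbb R^m$, with the following properties.*

*(S1) Each $B_j(\varphi,y)$ is convex.*

*(S2) If $\varphi\le\psi$, then $B_j(\varphi,y)\subseteq B_j(\psi,y)$.*

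*(S3) If $f\in\mathcal G^m$ and $\bigcap_j B_j(f_j,y)\neq\emptyset$, then $y$ is undominated.*

*The scheme reaches $y$ for $f$ if this intersection is nonempty. It is exact if it reaches every efficient value of every $f\in\mathcal G^m$.*

The dual problem of a scheme is
$$\operatorname{v-max}\ y\quad\text{subject to}\quad z\in B_j(f_j,y),\quad j=1,\dots,m .$$
Condition (S3) is weak duality. By (S3), an efficient value that is reached is Pareto-maximal for the dual, so reaching it means strong duality.

For problem $(P)$, the dual of [19] amounts to maximizing $y$ subject to
$$y_j\le -f_j^*(p_j)+t_j,\qquad \lambda_j>0,\qquad \sum_j\lambda_jp_j=0,\qquad\sum_j\lambda_jt_j=0 .$$
With the affine functions $a_j(x)=\lambda_j(t_j-p_j^Tx)$ these conditions become
$$\sum_j a_j=0,\qquad a_j(x)+\lambda_j\big(f_j(x)-y_j\big)\ge0\quad\text{for all }x\text{ and some }\lambda_j>0. \tag{1}$$
This is a scheme of size $(m-1)(n+1)$ in the variable $z=(a_1,\dots,a_m)$.

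**Remark 1.**

(a) Only the variables that couple the objectives are counted. Each $B_j$ may be a projection of a convex set of any dimension, and the dependence on $y$ is arbitrary.

(b) In (1) one may replace $a_j(x)$ by any functions $a_j(x,z)$ that are concave in $z$, arbitrary in $x$, and satisfy $\sum_ja_j\le0$. Thus generalized conjugates with a finite-dimensional linear space of elementary functions give schemes.

(c) Duals of Wolfe or Mond–Weir type are not covered, because they are not convex in general. Neither are duals that minimize a Lagrangian of all the objectives jointly.

## 3 Exact dual problems

For $k\ge1$ let the dual variable be a tuple $(U_1,\dots,U_m)$ of affine maps $\mathbb R^n\to\mathbb R^k$ with $\sum_jU_j=0$. The dual $(D_k)$ is given by the conditions
$$f_j(x)\le y_j\ \Rightarrow\ U_j(x)\succeq0,\qquad\qquad f_j(x)<y_j\ \Rightarrow\ U_j(x)\succ0. \tag{2}$$
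Properties (S1) and (S2) are immediate. If $f(x)$ dominated $y$, summing (2) over $j$ would give $0\succ0$, so (S3) holds. Hence $(D_k)$ is a scheme of size $(m-1)k(n+1)$. Every solution of (1) satisfies (2) with $k=1$.

**Definition 3.** *The degree of an undominated vector $y$ is the least $k\ge1$ for which $(D_k)$ reaches $y$.*

The duals $(D_k)$ combine surrogate duality [12] with lexicographic multipliers [11]. They are in essence the facial reduction duals of [10] for a product of cones, and the degree is a version of the singularity degree [18]. The next two propositions are known in substance (cf. [7], [10]). We prove the forms that we need.

**Proposition 1.** *Let $K_1,\dots,K_p$ be nonempty convex cones in a finite-dimensional space $X$ whose relative interiors have no common point. Then there are linear forms $a_j$ on $X$, not all zero, with $a_j\ge0$ on $K_j$ and $\sum_ja_j=0$. They can be chosen so that their common kernel has codimension $|J|-1$, where $J=\{j:a_j\ne0\}$.*

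**Proof.** Separate $K_1\times\dots\times K_p$ properly from the diagonal of $X^p$ [15, Theorem 11.3]. The separating functional vanishes on the diagonal, and its components are forms of the required kind.

Choose such forms with $|J|$ minimal. Suppose that $\sum_{j\in J}\beta_ja_j=0$ with $\beta$ not constant. Then the forms $(\beta_j-\min\beta)a_j$ are also of the required kind and have a smaller support. This is impossible, so the rank of the $a_j$ is $|J|-1$. □

**Proposition 2.** *Let $K_1,\dots,K_p$ be convex cones containing $0$ in a space $X$ of dimension $e$. There are linear maps $U_j:X\to\mathbb R^{(p-1)e}$ with $\sum_jU_j=0$ and $U_j\succeq0$ on $K_j$, such that*
$$\xi\in K_i,\ U_i\xi=0\quad\Longrightarrow\quad \xi+\eta\in\bigcap_jK_j\ \text{ for some }\eta\in K_i. \tag{3}$$

**Proof.** Let $Q$ be the quotient map of $X^p$ by its diagonal, and put $S=Q(K_1\times\dots\times K_p)$. If the cone $S$ is not a subspace, choose a linear form that is nonnegative on $S$ and not identically zero there. Intersect $S$ with its kernel and repeat. After at most $(p-1)e$ steps we obtain a linear map $U$ such that $U\succeq0$ on $S$ and $S\cap\ker U$ is a subspace. Add zero rows if necessary.

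Put $U_j\xi=UQ(0,\dots,\xi,\dots,0)$, with $\xi$ in position $j$. Then $\sum_jU_j=0$ and $U_j\succeq 0$ on $K_j$. If $\xi\in K_i$ and $U_i\xi=0$, then $-Q(0,\dots,\xi,\dots,0)=Q(\eta_1,\dots,\eta_p)$ for some $\eta_j\in K_j$. Hence $\xi+\eta_i=\eta_j$ for all $j\neq i$, which gives (3). □

Parts (a) and (c) of the following theorem are what facial reduction yields. Part (b) is a new construction, which mixes affine and quadratic multipliers.

**Theorem 1.** *Let $\tau=\lceil\sqrt{n+1}\,\rceil$.*

*(a) For $k=(m-1)(n+1)$, the dual $(D_k)$ reaches every undominated vector of every $f\in\mathcal C^m$.*

*(b) There is a scheme on $\mathcal C$ of size at most $(m-1)(n+1)(\tau+1)(3\tau^2+2)$ with the same property.*

*(c) For both duals, if the upper image of $(P)$ is closed, then the Pareto-maximal dual values are exactly the efficient values of $(P)$.*

**Proof.** Let $y$ be undominated, put $\nu=n+1$, and define in $\mathbb R^\nu$
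$$K_j=\{\rho(x,1):\rho>0,\ f_j(x)\le y_j\}\cup\{0\},\qquad O_j=\{\rho(x,1):\rho>0,\ f_j(x)<y_j\}.$$
By convexity of the objectives, and because $y$ is undominated,
$$O_i+K_i\subseteq O_i,\qquad O_i\cap\bigcap_jK_j=\emptyset\qquad(i=1,\dots,m). \tag{4}$$
We identify polynomials in $x$ with homogeneous forms evaluated at $(x,1)$.

(a) Apply Proposition 2. By (3) and (4), $U_i$ does not vanish at any point of $O_i$. So (2) holds.

(b) We again use (2) and $\sum_jU_j=0$, but now the rows of $U_j$ form $\tau+1$ blocks. Each block consists, in this order, of $2\tau^2$ affine rows, one quadratic row, one affine row and one quadratic row. This defines a scheme. A block has
$$(2\tau^2+1)\nu+\nu(\nu+1)\le\nu(3\tau^2+2)$$
coefficients, which gives the stated size.

We fill in the rows successively and keep a subspace $E\subseteq\mathbb R^\nu$ with the following property.

$(*)$ For each $j$ and $\xi\in K_j$, the rows of $U_j$ chosen so far give a vector $\succeq0$ at $\xi$, and this vector is zero only if $\xi\in E$.

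Initially $E=\mathbb R^\nu$. As soon as $E$ meets no $O_i$, we set the remaining rows to zero and (2) holds. Forms defined on a subspace are extended by composing them with a projection onto it. This keeps their sum equal to zero.

To fill one block, put $E^0=E$. Suppose that $E^{t-1}$ contains a point $o\in O_i$. Then the cones $K_j\cap E^{t-1}$ have no common relative interior point. Indeed, such a point $\xi$ would satisfy $\xi-\varepsilon o\in K_i$ for small $\varepsilon>0$. It would therefore lie in $O_i$, contrary to (4). Proposition 1 now gives forms $a_j^t$ on $E^{t-1}$ with support $J_t$. Let $E^t$ be their common kernel. This chain ends with a subspace that meets no $O_i$.

Let $s$ be the largest index with $\dim E-\dim E^s<\tau$, and let $I=J_1\cup\dots\cup J_s$. Since $|J_t|\le2(\dim E^{t-1}-\dim E^t)$, we have $|I|\le2\tau$.

If $s=0$, we set the first $2\tau^2+1$ rows of the block to zero. Otherwise let $\bar K_j$ be the image of $K_j\cap E$ in $E/E^s$. We claim that
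$$\bigcap_{j\in I}\bar K_j=\{0\}.$$
Suppose that a class in this intersection lies in $E^{t-1}/E^s$, where $t\le s$. The forms $a_j^t$ vanish on $E^s$, are nonnegative on this class, and sum to zero. So the class lies in $E^t/E^s$, and the claim follows by induction.

Apply Proposition 2 to the cones $\bar K_j$, $j\in I$. We obtain maps $\bar U_j$ with at most $2\tau^2$ rows. By (3), the cones $F_j=\bar K_j\cap\ker\bar U_j$ are subspaces, and their intersection is $\{0\}$. For $j\notin I$ put $\bar U_j=0$ and $F_j=E/E^s$. Let $q_j$ be a positive semidefinite quadratic form on $E$ whose null space is the preimage of $F_j$. Append the rows of $\bar U_j$, followed by the row
$$b_j=\sum_{l=1}^m q_l-mq_j. \tag{5}$$
The $b_j$ sum to zero. If $\xi\in K_j\cap E$ and $\bar U_j$ vanishes at $\xi$, then $q_j(\xi)=0$. Thus $b_j(\xi)\ge0$, with equality only for $\xi\in E^s$. Hence $(*)$ holds with $E^s$.

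If the chain ends at $E^s$, we are finished. Otherwise append the row $a_j^{s+1}$, followed by the row (5) formed with $q_j=(a_j^{s+1})^2$. By the same argument $(*)$ holds with $E^{s+1}$, and $\dim E^{s+1}\le\dim E-\tau$. Since $\nu\le\tau^2$, this can happen at most $\tau$ times. So $\tau+1$ blocks suffice.

(c) The dual values are exactly the undominated vectors, and every efficient value is maximal among them. Conversely, let $y$ be maximal. For every $\varepsilon>0$ the vector $y+\varepsilon e_1$ is dominated, so $y$ lies in the closed upper image. Since $y$ is undominated, $y=f(x)$ for some $x$. □

## 4 The lower bounds

The key step concerns convex sets indexed by the lexicographically ordered space $\mathbb R^M$. It uses the countability argument behind Debreu's observation that the lexicographic plane has no real utility function [6], in the form of Young's theorem on left and right cluster values [20].

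Let $r,M\ge1$, and let $z_1,\dots,z_r:\mathbb R^M\to\mathbb R^d$ be arbitrary maps. Write $\hat z_i(\theta)=(z_i(\theta),1)\in\mathbb R^{d+1}$.

**Proposition 3.** *There are a point $c\in\mathbb R^M$, nonzero subspaces $V_i^0\supseteq V_i^1\supseteq\dots\supseteq V_i^M$ of $\mathbb R^{d+1}$, and sets*
$$Z_i^{l,-}\subseteq\{\hat z_i(\theta):\theta\prec c\},\qquad Z_i^{l,+}\subseteq\{\hat z_i(\theta):\theta\succ c\},$$
*such that for $i=1,\dots,r$ and $l=0,\dots,M-1$:*

*(i) each of the sets $Z_i^{l,-}$ and $Z_i^{l,+}$ spans $V_i^l$;*

*(ii) $V_i^{l+1}$ is contained in the span of $\operatorname{cl}Z_i^{l,-}\cap\operatorname{cl}Z_i^{l,+}$.*

**Proof.** Suppose that $c_1,\dots,c_l$ have been chosen. For $T\subseteq\mathbb R$ put
$$Z_i^l(T)=\{\hat z_i(\theta):\theta_1=c_1,\dots,\theta_l=c_l,\ \theta_{l+1}\in T\}.$$
Choose a nonempty open interval $I$ that minimizes $\sum_i\dim\operatorname{span}Z_i^l(I)$, and put $V_i^l=\operatorname{span}Z_i^l(I)$. Every nonempty open subinterval of $I$ gives the same spans.

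For each $t\in I$ and each $i$, select $d+1$ vectors of $Z_i^l(\{t\})$ that span the same space as this set. Let $b(t)$ be the list of all the selected vectors. For an open box $\Omega$ with rational vertices, the set $b^{-1}(\Omega)$ has at most one smallest and one largest element. Choose $c_{l+1}\in I$ different from all these countably many numbers. Then $b(c_{l+1})$ lies in the closure of $\{b(t):t<c_{l+1}\}$ and in the closure of $\{b(t):t>c_{l+1}\}$.

Put
$$Z_i^{l,-}=Z_i^l\big(I\cap(-\infty,c_{l+1})\big),\qquad Z_i^{l,+}=Z_i^l\big(I\cap(c_{l+1},\infty)\big).$$
After the last step put $V_i^M=\operatorname{span}\{\hat z_i(c)\}$. Property (i) holds by the choice of $I$. Property (ii) and the inclusions follow from $V_i^{l+1}\subseteq\operatorname{span}Z_i^l(\{c_{l+1}\})$. □

**Proposition 4.** *For every $c\in\mathbb R^M$ let $A_0(c),\dots,A_r(c)\subseteq\mathbb R^d$ be convex sets with empty intersection. Suppose that for $i=1,\dots,r$*
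$$\theta\prec c\ \Rightarrow\ z_i(\theta)\in\bigcap_{j\ne0}A_j(c),\qquad\qquad\theta\succ c\ \Rightarrow\ z_i(\theta)\in\bigcap_{j\ne i}A_j(c). \tag{6}$$
*Then $d\ge rM$.*

**Proof.** Take $c$ and the sets from Proposition 3. We prove that for every nonempty $R\subseteq\{1,\dots,r\}$ and all $l_i\in\{0,\dots,M-1\}$,
$$\dim\sum_{i\in R}V_i^{l_i}\ \ge\ 1+\sum_{i\in R}(M-l_i). \tag{7}$$
Taking $R=\{1,\dots,r\}$ and $l_i=0$ then gives $d+1\ge1+rM$. We use induction on the right-hand side of (7).

Let $W=\sum_{i\in R}V_i^{l_i}$, and abbreviate $Z_i^\pm=Z_i^{l_i,\pm}$. The convex cones
$$P_j=W\cap\{\rho(z,1):\rho>0,\ z\in A_j(c)\},\qquad j=0,\dots,r,$$
have empty intersection. By (6), for $i\in R$,
$$Z_i^-\subseteq P_j\quad(j\ne0),\qquad\qquad Z_i^+\subseteq P_j\quad(j\ne i). \tag{8}$$
In particular the cones are nonempty. Proposition 1 gives forms $a_j$ on $W$ with support $J$, whose common kernel $N\ne W$ has codimension $|J|-1$. Since the forms sum to zero, every vector at which all $a_j$, $j\in J$, are nonnegative lies in $N$. We use this three times.

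First, $0\in J$. Otherwise (8) gives $Z_i^-\subseteq N$ for all $i\in R$, and then $N=W$ by (i).

Second, let $i\in R\setminus J$. Then $Z_i^+\subseteq N$ by (8), so $V_i^{l_i}\subseteq N$. As $N\ne W$, it follows that $R\cap J\ne\emptyset$.

Third, let $i\in R\cap J$. By (8), every $a_j$ is nonnegative on $\operatorname{cl}Z_i^-\cap\operatorname{cl}Z_i^+$. So $V_i^{l_i+1}\subseteq N$ by (ii).

Now increase $l_i$ by one for every $i\in R\cap J$, and delete from $R$ the indices that reach $M$. All the subspaces belonging to the new data lie in $N$. Therefore, in terms of the old data,
$$\dim N\ \ge\ 1+\sum_{i\in R}(M-l_i)-|R\cap J|.$$
If some index remains, this is the induction hypothesis. If none remains, the right-hand side equals $1$, and $N$ contains a nonzero space $V_i^M$.

Finally, $0\in J\setminus R$ gives $\dim W-\dim N=|J|-1\ge|R\cap J|$. This proves (7). □

Let $d_k(\mathcal G)$ be the smallest size of a scheme on $\mathcal G$ that reaches all efficient values of degree at most $k$, for all $f\in\mathcal G^m$. We can now state the main result.

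**Theorem 2.**

*(a) For $1\le k\le n$,*
$$(m-1)\,k\,(n+1-k)\ \le\ d_k(\mathcal C)\ \le\ (m-1)\,k\,(n+1).$$

*(b) For $m\ge3$ and $2\le k\le n$,*
$$(m-2)(k-1)(n+1-k)\ \le\ d_k(\mathcal F)\ \le\ (m-1)\,k\,(n+1).$$
*This lower bound remains true if the scheme has to reach these values only for problems with Lipschitz continuous gradients, a closed upper image, and attained minima of all weighted sums with positive weights.*

**Proof.** The upper bounds are given by $(D_k)$. For the lower bounds we use only $y=0$, and we write $B_j(\varphi)$ for $B_j(\varphi,0)$.

Put $L=n+1-k$. Let $\kappa=k$ in case (a) and $\kappa=k-1$ in case (b). Identify $\mathbb R^{\kappa\times L}$ with $\mathbb R^M$, $M=\kappa L$, by reading matrices row by row. Define $s\in\mathbb R^\kappa$ and $w\in\mathbb R^L$ by $(s,w)=(x,1)$ in case (a) and by $(s,w)=x$ in case (b). For $\theta\in\mathbb R^{\kappa\times L}$ put
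$$u_\theta(x)=s-\theta w\in\mathbb R^\kappa .$$
For $c\in\mathbb R^{\kappa\times L}$ let $x_c(t)$ be the point with $w=w(t)=(t^{L-1},\dots,t,1)^T$ and $s=c\,w(t)$. Then $u_\theta(x_c(t))=(c-\theta)w(t)$. Hence, for all sufficiently large $t$,
$$u_\theta(x_c(t))\succ0\ \text{ if }\theta\prec c,\qquad\qquad u_\theta(x_c(t))\prec0\ \text{ if }\theta\succ c. \tag{9}$$

In case (a) we say that an inequality holds *along $c$* if it holds at $x_c(t)$ for all large $t$. In case (b) we mean that, for every large $t$, it holds at $\rho x_c(t)$ for all sufficiently small $\rho>0$. In both cases, finitely many inequalities that hold along $c$ hold simultaneously along $c$, and so at some common point.

Given a scheme of size $d$, define
$$\tilde A_j(c)=\bigcup\{B_j(\varphi):\varphi\le0\text{ along }c\}\quad(j<m),$$
$$\tilde A_m(c)=\bigcup\{B_m(\varphi):\varphi<0\text{ along }c\}.$$
Each of these families of functions is closed under taking the maximum of two members. So the unions are convex by (S1) and (S2). By (S3), $\bigcap_j\tilde A_j(c)=\emptyset$.

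(a) For $i\le m-1$ and $\theta\in\mathbb R^M$ consider the problem with
$$f_i(x)=\begin{cases}0,&u_\theta(x)\succeq0,\\+\infty,&u_\theta(x)\prec0,\end{cases}\qquad f_m(x)=\begin{cases}-1,&u_\theta(x)\prec0,\\0,&u_\theta(x)=0,\\+\infty,&u_\theta(x)\succ0,\end{cases}$$
and with all other objectives equal to zero. These functions are proper and convex, and $f=0$ on the nonempty set $\{u_\theta=0\}$. The maps $U_i=u_\theta$ and $U_m=-u_\theta$, with all others zero, satisfy (2). Thus $0$ is an efficient value of degree at most $k$, and we may choose $z_i(\theta)\in\bigcap_jB_j(f_j)$.

By (9), condition (6) holds with $r=m-1$, $A_0=\tilde A_m$ and $A_j=\tilde A_j$ for $1\le j\le r$. Proposition 4 gives $d\ge(m-1)kL$.

(b) In $\mathbb R^k$ let $\Gamma=\Gamma_1+\dots+\Gamma_k$, where
$$\Gamma_l=\{\gamma:\gamma_1=\dots=\gamma_{l-1}=0,\ \|\gamma\|^2\le\gamma_l\}.$$
The set $\Gamma$ is compact and convex, it contains $0$, and all its points are $\succeq0$. If $\gamma\succ0$ has its first nonzero component in position $l$, then $\rho\gamma\in\Gamma_l\subseteq\Gamma$ for small $\rho>0$.

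For $i\le m-2$ and $\theta\in\mathbb R^M$ put
$$U_i(x)=(u_\theta(x),-x_n),\qquad U_{m-1}(x)=(-u_\theta(x),0),\qquad U_m(x)=(0,x_n),$$
and consider the problem with
$$f_i(x)=\operatorname{dist}(U_i(x),\Gamma)^2,\qquad f_{m-1}(x)=\operatorname{dist}(U_{m-1}(x),\Gamma)^2,\qquad f_m(x)=-x_n. \tag{10}$$
All other objectives and all other $U_j$ are zero. Then $f(0)=0$, $\sum_jU_j=0$, and (2) holds. So $0$ is an efficient value of degree at most $k$.

The objectives have Lipschitz continuous gradients. They all factor through the surjective linear map $U_i$, and in the new variable $f_i$ grows quadratically. Hence the upper image is closed, and every weighted sum with positive weights attains its minimum.

Choose $z_i(\theta)\in\bigcap_jB_j(f_j)$. The last coordinate of $x_c(t)$ is $1$, so $f_m<0$ along every $c$. By (9), $f_i\le0$ along $c$ if $\theta\prec c$, and $f_{m-1}\le0$ along $c$ if $\theta\succ c$. Thus (6) holds with $r=m-2$, $A_0=\tilde A_{m-1}\cap\tilde A_m$ and $A_j=\tilde A_j$ for $1\le j\le r$. Proposition 4 gives $d\ge(m-2)(k-1)L$. □

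Take $k=\lfloor(n+1)/2\rfloor$ in (a) and, for $n\ge2$, $k=\lfloor n/2\rfloor+1$ in (b). Together with Theorem 1 this gives the following.

**Corollary 1.** *Every exact scheme on $\mathcal C$ has size at least $(m-1)\lfloor(n+1)^2/4\rfloor$. Every exact scheme on $\mathcal F$ has size at least $(m-2)\lfloor n^2/4\rfloor$. On both classes there are exact schemes of size $O(mn^2\min\{m,\sqrt n\})$.*

**Remark 2.** The problems (10) are smooth and unconstrained, and they satisfy the closedness and attainment hypotheses of the converse duality theorem in [19]. Even for these problems, when $m\ge3$, no scheme with a bounded number of multiplier vectors per objective reaches all efficient values in all dimensions.

## 5 Minimality of the conjugate dual

At the lowest level of degeneracy the exact size can be found by a topological argument.

**Theorem 3.** *Suppose that a scheme on $\mathcal F$ or $\mathcal C$ reaches the properly efficient values of all problems with affine objectives. Then its size is at least $(m-1)n$. If $m\le n+1$, its size is at least $(m-1)(n+1)$, so the conjugate dual (1) has minimal size.*

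**Proof.** If $m\le n+1$, let $p=n+1$ and choose affinely independent points $x^1,\dots,x^p$. Otherwise let $p=n$ and take the unit vectors.

For every map $\sigma:\{1,\dots,p\}\to\{1,\dots,m\}$ there are affine functions $f_j^\sigma$ that sum to zero, have a common zero, and satisfy
$$f_j^\sigma(x^i)<0\qquad\text{whenever } j\ne\sigma(i).$$
To see this, prescribe at $x^i$ the value $m-1$ for $j=\sigma(i)$ and the value $-1$ otherwise. If $p=n$, take the linear functions with these values. If $p=n+1$, take the affine ones, perturb the first $m-1$ slightly so that their linear parts become independent, and let the last be minus their sum.

The value $0$ is properly efficient for $f^\sigma$, with equal weights. So there is a point $z^\sigma\in\bigcap_jB_j(f_j^\sigma,0)$. Put
$$P_{ij}=\operatorname{conv}\{z^\sigma:\sigma(i)\ne j\},\qquad\varphi_{ij}=\max\{f_j^\sigma:\sigma(i)\ne j\}.$$
By (S1) and (S2), $P_{ij}\subseteq B_j(\varphi_{ij},0)$. Since $\varphi_{ij}(x^i)<0$, condition (S3) gives $\bigcap_jP_{ij}=\emptyset$ for every $i$. On the other hand, a subfamily that omits some $P_{i\sigma(i)}$ for every $i$ has the common point $z^\sigma$.

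The nerve of the polytopes $P_{ij}$ is therefore the join of $p$ boundaries of $(m-1)$-simplices. This is a sphere of dimension $p(m-1)-1$. By the nerve theorem [1], a finite union of polytopes is homotopy equivalent to its nerve. A compact polyhedron in $\mathbb R^d$ has no reduced homology in degrees $\ge d$. Hence $d\ge p(m-1)$.

The dual (1) reaches all properly efficient values on $\mathcal F$ by [19, Theorem 4], and its size is $(m-1)(n+1)$. □

## 6 Some special cases

### 6.1 Two objectives

Let $m=2$, let $f\in\mathcal F^2$, and let $y$ be an efficient value. Suppose that the open set $\{f_1<y_1\}$ is nonempty. It is disjoint from the nonempty set $\{f_2\le y_2\}$, so there is a nonconstant affine function $a$ that is positive on the first set and nonpositive on the second. Then $a\ge0$ on $\{f_1\le y_1\}$, which is the closure of $\{f_1<y_1\}$. Also $a<0$ on the open set $\{f_2<y_2\}$. Thus $(a,-a)$ satisfies (2).

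The case $\{f_2<y_2\}\neq\emptyset$ is symmetric. If both strict level sets are empty, take $a=0$.

Hence $(D_1)$ is exact on $\mathcal F$. By Theorem 3, the smallest exact scheme has size exactly $n+1$. Adding a third objective raises the size to at least $\lfloor n^2/4\rfloor$.

### 6.2 Scalar conic programs

Consider the problem $\inf\{-x_n:x\in C_1\cap\dots\cap C_p\}$, where $p\ge2$ and the sets $C_j\subseteq\mathbb R^n$ are second-order cone representable.

**Corollary 2.** *Let convex sets $B_j(C)\subseteq\mathbb R^d$ be given for all such sets $C$, with $B_j(C)\subseteq B_j(C')$ whenever $C'\subseteq C$. Suppose that for every feasible problem $\bigcap_jB_j(C_j)\ne\emptyset$ holds exactly when the optimal value is nonnegative. Then $d\ge(p-1)\lfloor n^2/4\rfloor$.*

**Proof.** We may assume $n\ge2$. Follow the proof of Theorem 2(b) with $m=p+1$ and $k=\lfloor n/2\rfloor+1$. Replace the first $p$ objectives by their zero sets. These are second-order cone representable, because $\Gamma$ is a sum of balls in subspaces. Each resulting problem has optimal value $0$.

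Let $\tilde A_j(c)$ be the union of the sets $B_j(C)$ over all $C$ such that $x\in C$ along $c$. This union is convex, because the class of sets is closed under intersection. Since $x_n>0$ along $c$, we have $\bigcap_{j\le p}\tilde A_j(c)=\emptyset$. Now apply Proposition 4 with $r=p-1$ and $A_0=\tilde A_p$. □

### 6.3 Problems of high degree

By Theorem 2(a), $(D_k)$ has optimal size on $\mathcal C$ within a factor of two for $k\le(n+1)/2$. We show that this fails for large $k$.

Let $n=2p$ and $m=p+2$, and write $x=(v,t)\in\mathbb R^p\times\mathbb R^p$. For $j\le p$ let $f_j$ be the indicator function of
$$\{x:(t_{j-1},v_1,\dots,v_p,-t_j)\succeq0\},$$
where $t_0$ is omitted for $j=1$. Let $f_{p+1}$ be the indicator function of $\{v=0\}$, and let $f_{p+2}=-t_p$. The inequality $f(x)\le0$ forces $v=0$ and then successively $t_1=\dots=t_p=0$. So $0$ is an efficient value.

Let $(U_j)$ satisfy (2) for $y=0$. Each $U_j$ vanishes at the origin. It also vanishes on every line through the origin that lies in $\{f_j\le0\}$, so it depends only on the variables that occur in $f_j$. Consequently, for $j<p$, the coefficients of $t_j$ in $U_j$ and $U_{j+1}$ are opposite. The same holds for $t_p$ in $U_p$ and $U_{p+2}$, and these coefficients are not all zero.

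Now let a linear map be $\succeq0$ on a cone $\{(\ell_1,\dots,\ell_q)\succeq0\}$, where the $\ell_i$ are its variables. On the subspace $\ell_1=\dots=\ell_{i-1}=0$, its first nonvanishing row is nonnegative for $\ell_i>0$, so it is a positive multiple of $\ell_i$ there. Hence a variable can first occur only in a row strictly after the first occurrence of its predecessor.

Applying this to $U_p,U_{p-1},\dots,U_1$ shows that at least $p(p+1)$ rows are needed. The degree therefore exceeds $n^2/4$. For these $m$ and $n$, an exact dual $(D_k)$ on $\mathcal C$ has size at least $(m-1)n^3/4$, whereas Theorem 1(b) gives $O(mn^{5/2})$.

**Remark 3.** Neither (S1) nor (S2) can be dropped from the lower bounds. The class $\mathcal F$ has the cardinality of the continuum.

(a) Code the tuples $f\in\mathcal F^m$ injectively by real numbers. Let $B_j(\varphi,y)$ consist of the codes of those $f$ with $f_j\le\varphi$ for which $y$ is undominated. These sets satisfy (S2) and (S3), and they are exact with $d=1$.

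(b) Choose an injection $\iota:\mathcal F\to\mathbb R$, and code $f$ by $(\iota(f_l),\iota(f_l)^2)_{l=1}^m\in\mathbb R^{2m}$. Let $B_j(\varphi,y)$ be the convex hull of the codes of those $f$ with $f_j=\varphi$ for which $y$ is undominated. A point of $\bigcap_jB_j(f_j,y)$ must be the code of $f$, and by strict convexity this code is not a convex combination of other codes. So (S1) and (S3) hold, and the sets are exact with $d=2m$.

## References

[1] Björner, A. (1995): Topological methods. In: Graham, R.L., Grötschel, M., Lovász, L., eds., Handbook of combinatorics, pp. 1819-1872. Elsevier, Amsterdam

[2] Borwein, J.M., Wolkowicz, H. (1981): Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495-530

[3] Boţ, R.I., Grad, S.-M., Wanka, G. (2009): Duality in vector optimization. Springer, Berlin

[4] Boţ, R.I., Wanka, G. (2004): An analysis of some dual problems in multiobjective optimization (I), (II). Optimization **53**, 281-300, 301-324

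[5] Che, Y.-K., Kim, J., Kojima, F., Ryan, C.T. (2024): "Near" weighted utilitarian characterizations of Pareto optima. Econometrica **92**, 141-165

[6] Debreu, G. (1954): Representation of a preference ordering by a numerical function. In: Thrall, R.M., Coombs, C.H., Davis, R.L., eds., Decision processes, pp. 159-165. Wiley, New York

[7] Dubovitskii, A.Ya., Milyutin, A.A. (1965): Extremum problems in the presence of restrictions. USSR Comput. Math. Math. Phys. **5**(3), 1-80

[8] Egudo, R.R., Weir, T., Mond, B. (1992): Duality without constraint qualification for multiobjective programming. J. Aust. Math. Soc., Ser. B **33**, 531-544

[9] Hu, H. (2026): An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757

[10] Liu, M., Pataki, G. (2018): Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. Math. Program. **167**, 435-480

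[11] Martínez-Legaz, J.-E. (1988): Lexicographical order and duality in multiobjective programming. European J. Oper. Res. **33**, 342-348

[12] Martínez-Legaz, J.-E., Singer, I. (1987): Surrogate duality for vector optimization. Numer. Funct. Anal. Optimization **9**, 547-568

[13] Mount, K., Reiter, S. (1974): The informational size of message spaces. J. Econom. Theory **8**, 161-192

[14] Ramana, M.V. (1997): An exact duality theory for semidefinite programming and its complexity implications. Math. Program. **77**, 129-162

[15] Rockafellar, R.T. (1970): Convex analysis. Princeton University Press, Princeton

[16] Sato, F. (1981): On the informational size of message spaces for resource allocation processes in economies with public goods. J. Econom. Theory **24**, 48-69

[17] Segal, I. (2007): The communication requirements of social choice rules and supporting budget sets. J. Econom. Theory **136**, 341-378

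[18] Sturm, J.F. (2000): Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228-1248

[19] Wanka, G., Boţ, R.I. (2002): A new duality approach for multiobjective convex optimization problems. J. Nonlinear Convex Anal. **3**, 41-57

[20] Young, W.H. (1908): On the distinction of right and left at points of discontinuity. Quart. J. Pure Appl. Math. **39**, 67-83
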